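# Worst-Case Rates of Block Coordinate Descent in Valleys with Floors of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slow cyclic Block Coordinate Descent with exact minimization can be in a straight quadratic valley whose floor has dimension $k\ge1$. For $d\ge3$ blocks of unrestricted size, walls with condition number at most $\kappa$, and unrestricted $k$, the worst contraction factor toward the floor is exactly $\cos^d\theta$, where $0<\theta\le\pi/d$ solves $d\tan(\theta/2)\cot(d\theta/2)=1-1/\kappa$. The factor $1/8$ found by Mohlenkamp, Young and Bárány is the case $d=3$, $\kappa=1$. One-dimensional floors already reach the worst case to first order in $1/\kappa$. The worst progress per pass, in units of slope divided by largest curvature, is exactly $6d/(d^2-1)$. Two-dimensional floors suffice to approach this value, which is $(d+1)/3$ times smaller than the worst value for one-dimensional floors. For symmetric walls and an unrestricted number of blocks, progress is at least $6/(k+2)$, which is sharp up to $O(k^{-3})$, and the worst contraction factor is $1-\pi^2/(2k)+O(k^{-3/2})$.

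**Keywords:** Block Coordinate Descent, Gauss–Seidel, Kaczmarz method, Valley, Worst-case rate

**AMS Subject Classification (2020):** 65K10; 65F10; 37N30

## 1 Introduction

Suppose that a function $f:\mathbb R^n\to\mathbb R$ is to be minimized and that its argument is divided into blocks, $x=(x_1;\dots;x_d)$. Block coordinate descent (BCD) repeats the following **pass**.

```
for i = 1, ..., d:
    replace x_i by the minimizer of f over that block, the others being fixed
```

Each replacement is a **micro-step**. With blocks of size one the method is coordinate descent (CD).

To explain the long slow phases of alternating least squares (ALS) in tensor approximation, Mohlenkamp, Young and Bárány [4] studied BCD in a straight quadratic valley whose floor is a line. The iterates contract to a zig-zag near the floor and then drift along it. For symmetric walls of curvature $\sigma$ and a floor of slope $\epsilon$, they proved that the progress per pass is at least $\frac{2d}{d-1}\frac\epsilon\sigma$. They also proved that the contraction factor in such a valley is at most $1/8$ for $d\le3$, and conjectured this for all $d$. For asymmetric walls they gave an example in which the factor tends to 1.

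The floor need not be a line. In rank-$r$ approximation of a tensor of order $d$, rescaling the factors already produces $(d-1)r$ flat directions (see [8]). We therefore allow a floor of any dimension $k$ and ask how far the two guarantees of [4] extend:

- How large can the contraction factor be when the walls have condition number $\kappa$?
- How small can the progress be?
- Does symmetry of the walls give bounds that are independent of $d$ and $k$?

On a quadratic, BCD is the block Gauss–Seidel method, and it is equivalent to cyclic projections and to the block Kaczmarz method. Exact expressions for the norm of one pass on a given instance appear in [9, 10], and estimates with a logarithmic dependence on the dimension appear in [5, 7, 10]. In terms of $d$ and $\kappa$ alone, for CD with unit diagonal, Sun and Ye [7] bounded the squared norm of a pass by $1-1/(d\kappa)$ and showed that the order $1/(d\kappa)$ cannot be improved. The estimates of Yu and Diakonikolas [10] give $1-2/(d\kappa)$ when the rank is at least two. Feshchenko [2] found the worst norm of a pass in terms of the Friedrichs number, to first order as that number tends to 1. Like [4], we study the spectral radius of a pass. We are not aware of an earlier determination of its worst case in terms of $d$ and $\kappa$ for $d\ge3$.

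In Section 2 we fix $d\ge3$ and allow arbitrary walls. We prove the following.

- Over all block sizes and floor dimensions, the supremum of the contraction factor is $R(d,\kappa)=\cos^d\theta$, with $\theta$ as in the abstract (Theorem 2.2). In particular,
$$R(3,\kappa)=\Big(\frac{4\kappa-1}{4\kappa+2}\Big)^3,\qquad R(d,1)=\cos^d\frac\pi d,\qquad R(d,\kappa)=1-\frac{6d}{(d^2-1)\kappa}+O(\kappa^{-2}). \tag{1}$$
For large $\kappa$, the gap $1-R$ is about six times the gap implied by the bound $1-2/(d\kappa)$ above.
- For fixed $\kappa$, the worst gap for CD is asymptotic to $1-R(d,\kappa)$ as $d\to\infty$ (Corollary 2.5).
- The infimum of the progress is $\frac{6d}{d^2-1}\frac\epsilon\sigma$, where $\sigma$ is the largest curvature. It is approached by symmetric valleys with $k=d+1$ and by asymmetric valleys with $k=2$ (Theorem 2.6).
- In the setting $k=1$ of [4], the constant $6d/(d^2-1)$ in (1) is still the best possible (Theorem 2.10).

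In Section 3 we assume symmetric walls, fix $k$, and leave $d$ unrestricted.

- The progress is at least $\frac6{k+2}\frac\epsilon\sigma$. For $k\ge4$, the denominator cannot be lowered by more than $4/(k-1)$ (Theorem 3.1).
- The worst contraction factor is at least $1/4$ for $k=2$, and is $1-\pi^2/(2k)+O(k^{-3/2})$ as $k\to\infty$ (Theorem 3.3).

Section 4 discusses consequences and the cases that remain undetermined.

Our upper bound on the contraction factor passes from a cyclic product of inner products to their arithmetic mean and then uses Fourier analysis. Pratapsi, Gouveia, Novo and Galvão [6] used this device to describe the range of Bargmann invariants. For $\kappa=1$, the constraint that we add to it is known in quantum information as antidistinguishability. It was characterized for three vectors in [1] and for circulant families in [3].

## 2 BCD in a Valley with a Floor of Any Dimension

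Subscripts on $x$, $v$ and $\xi$ denote blocks, and superscripts count micro-steps. Block indices are read modulo $d$, and $E_i$ is the coordinate projector onto block $i$. Throughout, $d\ge3$.

### 2.1 The Model Problem

A **valley** is a partition of the coordinates together with a function
$$f(x)=\epsilon\,v^\top x+\tfrac12x^\top Hx. \tag{2}$$
Here $H$ is positive semidefinite, the **floor** $V=\ker H$ has dimension $k\ge1$, $v\in V$ is a unit vector, and $\epsilon>0$. We assume that the diagonal blocks $H_{ii}$ are invertible, so that each micro-step is well defined.

Let $P$ be the orthogonal projector onto $V$. Let $\sigma$ be the largest eigenvalue of $H$, and let $\sigma/\kappa$ be its smallest positive eigenvalue. We call $\kappa$ the **condition number**. The valley is **symmetric** if $\kappa=1$, that is, if $H=\sigma(I-P)$. The model of [4] is the case $k=1$.

Any linear term $\ell^\top x$ with $P\ell\ne0$ is also covered, since a translation of $x$ produces (2), up to a constant, with $\epsilon v=P\ell$.

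### 2.2 Reduction to Cyclic Projections

Let $D$ be the block diagonal part of $H$, and let $N$ be its block lower triangular part including $D$. Then $N+N^\top=H+D$, and a pass is
$$x\mapsto x-N^{-1}(Hx+\epsilon v). \tag{3}$$
Its linear part is $M=I-N^{-1}H$.

Factor $H=B^\top B$, where $B=(B_1,\dots,B_d)$ has $n-k$ independent rows. Each $B_i$ has independent columns, and
$$\frac\sigma\kappa I\preceq BB^\top=\sum_iB_iB_i^\top\preceq\sigma I. \tag{4}$$
In the variable $z=Bx$, micro-step $i$ adds an element of $\operatorname{range}B_i$ and lands in
$$\mathcal A_i=\{z:\ B_i^\top z+\epsilon v_i=0\}.$$
It is therefore the orthogonal projection onto $\mathcal A_i$. If $Q_i$ is the orthogonal projector onto $\operatorname{range}B_i$, the linear part of a pass in this variable is
$$T=(I-Q_d)\cdots(I-Q_1).$$
If $|Tz|=|z|$, then every factor fixes $z$, so $B^\top z=0$ and $z=0$. Thus $\|T\|<1$.

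Since $BM=TB$ and $M$ is the identity on $V$, the eigenvalues of $M$ other than 1 are those of $T$. Their largest modulus is the **contraction factor** $\rho$. It does not depend on $\epsilon$ or $v$.

Since $\|T\|<1$, the projections converge to a unique **cycle** $z^t\in\mathcal A_t$, with $z^{t+d}=z^t$. Write its steps as
$$\delta^t=z^t-z^{t-1}=B_t\xi_t.$$
The displacement of $x$ in one pass converges to $\xi=(\xi_1;\dots;\xi_d)$. This vector lies in $V$ because $B\xi=\sum_{t=1}^d\delta^t=0$. We define the **progress factor** $\gamma$ by
$$-v^\top\xi=\gamma\,\frac\epsilon\sigma .$$
In the limit, each pass lowers $f$ by $\gamma\epsilon^2/\sigma$.

**Lemma 2.1.** *The map $N_V=PN|_V$ satisfies $w^\top N_Vw>0$ for $0\ne w\in V$. Moreover, $N_V\xi=-\epsilon v$ and*
$$\gamma=\sigma\,v^\top N_V^{-1}v=\frac{\sigma}{2\epsilon^2}\sum_{t=1}^d|\delta^t|^2. \tag{5}$$

*Proof.* For $0\neq w\in V$ we have $w^\top Nw=\frac12w^\top Dw>0$. Applying $PN$ to the displacement in (3) gives $-\epsilon v$, and passing to the limit gives $N_V\xi=-\epsilon v$. Finally,
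$$-\epsilon v^\top\xi=\xi^\top N\xi=\tfrac12\xi^\top D\xi=\tfrac12\sum_t|B_t\xi_t|^2.\qquad\square$$

For $k=1$ this gives $\gamma=2\sigma/(v^\top Dv)$. Put $p_i=|v_i|^2$. From $H\preceq\sigma(I-vv^\top)$ we get $v^\top Dv\le\sigma(1-\sum p_i^2)\le\sigma(1-1/d)$. So the progress bound of [4] holds for arbitrary walls:
$$\gamma\ge\frac{2d}{d-1}\qquad\text{when }k=1. \tag{6}$$

### 2.3 Contraction toward the Floor

#### 2.3.1 The extremal angle

Let $q$ be the Chebyshev polynomial with $q(\cos\phi)=\cos d\phi$. With $\phi_j=\phi+2\pi j/d$, it satisfies
$$q(c)-q(\cos\phi)=2^{d-1}\prod_{j=0}^{d-1}(c-\cos\phi_j).$$
This follows by comparing roots for generic $\phi$, and by continuity for all $\phi$. Taking the logarithmic derivative at a point $c$ that is not a root gives
$$\sum_{j=1}^{d-1}\frac{\cos\phi-c}{c-\cos\phi_j}=1-q'(c)\,\frac{\cos\phi-c}{q(\cos\phi)-q(c)}. \tag{7}$$
Let $G(c)$ be the value of (7) at $\phi=0$. For $c=\cos\theta$ with $0<\theta\le\pi/d$,
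$$G(c)=\sum_{j=1}^{d-1}\frac{1-c}{c-\cos(2\pi j/d)}=1-d\tan\frac\theta2\cot\frac{d\theta}2. \tag{8}$$
These formulas show that $G$ decreases strictly from 1 to 0 on $[\cos(\pi/d),1)$. Hence for each $\kappa\ge1$ there is a unique $\theta=\theta(d,\kappa)\in(0,\pi/d]$ with
$$G(\cos\theta)=1/\kappa .$$
Set $R(d,\kappa)=\cos^d\theta(d,\kappa)$. It is continuous and increasing in $\kappa$.

For $d=3$ the equation is $2(1-c)/(c+\frac12)=1/\kappa$. For $\kappa=1$ its solution is $\theta=\pi/d$. For fixed $d$ and small $\theta$, we have $G(\cos\theta)=(d^2-1)\theta^2/12+O(\theta^4)$. These three facts give (1).

#### 2.3.2 The worst case for $d$ blocks

**Theorem 2.2.** *Let $d\ge3$ and $\kappa\ge1$. Over all valleys with $d$ blocks and condition number at most $\kappa$, with block sizes and floor dimension unrestricted,*
$$\sup\rho=R(d,\kappa).$$
*Blocks of size at most two and floors of dimension at most $d$ suffice.*

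*Proof.* We give the outline here and defer the two calculations. Lemma 2.3 and the monotonicity of $R$ give the upper bound.

If $\kappa>1$, apply Lemma 2.4 with some $\kappa'<\kappa$. This gives valleys with condition number below $\kappa$ and $\rho\ge R(d,\kappa')$. Now let $\kappa'\uparrow\kappa$.

If $\kappa=1$, use the standard example of equally spaced lines in the plane,
$$B_t=\big(\cos(\pi t/d);\ \sin(\pi t/d)\big),\qquad t=1,\dots,d. \tag{9}$$
Here $BB^\top=\frac d2I$, so the valley is symmetric, with $k=d-2$. Consecutive lines $\ker B_t^\top$ meet at angle $\pi/d$, so $\rho=\cos^d(\pi/d)$. $\square$

**Lemma 2.3.** *A valley with $d$ blocks and condition number $\kappa$ has $\rho\le R(d,\kappa)$.*

*Proof.* Let $\lambda\ne0$ be an eigenvalue of $T$ with complex eigenvector $y^0$, and put $y^t=(I-Q_t)y^{t-1}$ for $t\ge1$. Then $y^{t+d}=\lambda y^t$, so no $y^t$ vanishes. The unit vectors $u^t=y^t/|y^t|$ satisfy
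$$B_t^\top u^t=0,\qquad\langle u^t,u^{t-1}\rangle=|y^t|/|y^{t-1}|>0.$$
Let $c$ be the arithmetic mean of these inner products for $1\le t\le d$. Their product is $|\lambda|$, so $|\lambda|\le c^d$. It suffices to prove $c\le\cos\theta$, where $\theta=\theta(d,\kappa)$. Suppose instead that $c>\cos\theta$.

Write $\lambda=|\lambda|e^{\mathrm id\phi}$ with $|\phi|\le\pi/d$. The sequence $e^{-\mathrm i\phi t}u^t$ has period $d$, so
$$u^t=\sum_{j=0}^{d-1}e^{\mathrm i\phi_jt}\,\hat u_j,\qquad\phi_j=\phi+2\pi j/d.$$
Parseval's identity gives $\sum_j|\hat u_j|^2=1$ and $\sum_j\cos\phi_j\,|\hat u_j|^2=c$.

For $j\ne0$ we have $\cos\phi_j\le\cos(\pi/d)\le\cos\theta<c$. The numbers $\beta_j=c-\cos\phi_j$ are therefore positive, and
$$(\cos\phi-c)\,|\hat u_0|^2=\sum_{j\ne0}\beta_j|\hat u_j|^2. \tag{10}$$
In particular $\hat u_0\ne0$, since otherwise all the $\hat u_j$ would vanish.

The constraint $B_t^\top u^t=0$ gives $|B_t^\top\hat u_0|\le\sum_{j\ne0}|B_t^\top\hat u_j|$. By Cauchy–Schwarz,
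$$|B_t^\top\hat u_0|^2\le\Big(\sum_{j\ne0}\frac1{\beta_j}\Big)\sum_{j\ne0}\beta_j|B_t^\top\hat u_j|^2 .$$
Sum over $t=1,\dots,d$, apply (4) on both sides, and use (10). After dividing by $\sigma|\hat u_0|^2$, we obtain
$$\frac1\kappa\le\sum_{j\ne0}\frac{\cos\phi-c}{c-\cos\phi_j}. \tag{11}$$
This forces $c<\cos\phi\le1$.

All zeros of $q'$ are real and the largest is $\cos(\pi/d)$, so $q$ is increasing and convex on $[\cos(\pi/d),1]$. The slope of its chord over $[c,\cos\phi]$ is thus positive and at most the slope of its chord over $[c,1]$. By (7), the right side of (11) is at most $G(c)$. But $G(c)<G(\cos\theta)=1/\kappa$, a contradiction. $\square$

The matching example uses a principle that recurs below. Multiplying a column of $B$ by a small $\eta>0$ makes it negligible in $BB^\top$, but leaves the projector $Q_t$ unchanged. Such a column can steer the iterates at almost no cost in condition number.

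**Lemma 2.4.** *For each $\kappa\ge1$ there are valleys with $d$ blocks of size two and $k=d$ whose condition numbers tend to $\kappa$ and for which $R(d,\kappa)$ is an eigenvalue of $T$.*

*Proof.* Let $C$ be the cyclic shift on $\mathbb R^d$, let $c=\cos\theta(d,\kappa)$, and put
$$a=\sqrt\kappa\,e_1+\frac{1-\sqrt\kappa}{d}\mathbf 1,\qquad K=cI-\frac{C+C^{-1}}2,\qquad u=K^{-1}a .$$
In the orthonormal Fourier basis, $K$ is diagonal with nonzero entries $c-\cos(2\pi j/d)$. The coefficients of $a$ have squared modulus $1/d$ for $j=0$ and $\kappa/d$ otherwise. Hence $\sum_{t=1}^d(C^ta)(C^ta)^\top$ has eigenvalues 1 and $\kappa$, and
$$u^\top Ku=a^\top u=\frac{\kappa G(c)-1}{d(1-c)}=0 .$$
Therefore both $a$ and $b=C^{-1}u-cu$ are orthogonal to $u$.

The vectors $a$ and $b$ are independent. To see this, let $b'=Cu-cu$, so that $a=-(b+b')/2$ and $|b'|=|b|=|u|\sqrt{1-c^2}\ne0$. Dependence would give $b'=\pm b$, and hence $b'=b$ because $a\ne0$. Then $C^2u=u$. This is impossible, since $d\ge3$ and every Fourier coefficient of $u$ is nonzero.

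Take $B_t=(C^ta,\ \eta\,C^tb)$. The matrix $B$ is $d\times2d$ of rank $d$, and the condition number of $BB^\top$ tends to $\kappa$ as $\eta\to0$. In the decomposition
$$C^{t-1}u=c\,C^tu+C^tb,$$
the first term is orthogonal to $\operatorname{range}B_t$ and the second lies in it. So $(I-Q_t)C^{t-1}u=c\,C^tu$, and $Tu=c^du$. $\square$

#### 2.3.3 The case of coordinate descent

Let $R_{\rm CD}(d,\kappa)$ be the supremum in Theorem 2.2 restricted to blocks of size one. Let $\Theta(\kappa)\in(0,\pi]$ solve $\frac\Theta2\cot\frac\Theta2=1-1/\kappa$.

**Corollary 2.5.** *For fixed $\kappa\ge1$, both $d\,(1-R(d,\kappa))$ and $d\,(1-R_{\rm CD}(d,\kappa))$ tend to $\Theta(\kappa)^2/2$ as $d\to\infty$.*

*Proof.* By (8), $d\,\theta(d,\kappa)\to\Theta(\kappa)$, which gives the first limit. For $\kappa=1$ the second follows from (9). For $\kappa>1$ we need only construct examples, since $R_{\rm CD}\le R$.

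Fix $1\le\kappa'<\kappa$ and $J\ge3$. Take $C$, $a$, $u$ and $\theta'=\theta(J,\kappa')$ from the construction of Lemma 2.4 with $J$ blocks. For large $d$ let $L=\lfloor d/J\rfloor-1$.

For $t=1,\dots,J$, divide the circular arc of angle $\theta'$ from $C^{t-1}u$ to $C^tu$ into $L$ equal parts. For each pair of consecutive division points $w,w'$, list the column $\eta\,(w-\cos(\theta'/L)\,w')$. Its projection sends $w$ to $\cos(\theta'/L)\,w'$. At the end of the arc, list the column $C^ta$, whose projection fixes $C^tu$. After the last arc, append copies of $\eta a$ until there are $d$ columns.

For small $\eta$ the condition number is below $\kappa$, and
$$\rho\ge\cos^{JL}(\theta'/L)\ge1-\frac{J\theta'^2}{2L}.$$
Thus $\limsup_d d\,(1-R_{\rm CD})\le(J\theta')^2/2$. Let $J\to\infty$ and then $\kappa'\uparrow\kappa$. $\square$

### 2.4 Progress along the Floor

**Theorem 2.6.** *Over all valleys with $d\ge3$ blocks,*
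$$\inf\gamma=\frac{6d}{d^2-1}.$$
*The infimum is the same over symmetric valleys with $k=d+1$. It is also the same over valleys with $k=2$ and unrestricted condition number. In both cases blocks of size two suffice.*

*Proof.* Lemma 2.7 gives the lower bound. Lemma 2.8(a), with $J=d$, gives the symmetric examples. Lemma 2.9 reduces their floors to dimension two. $\square$

**Lemma 2.7.** *Every valley with $d$ blocks has $\gamma\ge6d/(d^2-1)$.*

*Proof.* Let $g^t=B^\top z^t+\epsilon v$ be the gradient along the cycle, and let $\bar g$ be its mean over one period. We have $E_tg^t=0$ and $v^\top\bar g=\epsilon$.

Fix a block $i$ and put $h^r=E_i(g^{i+r}-g^{i+r-1})$ for $1\le r\le d$. Since $E_ig^i=0$ and $\sum_rh^r=0$,
$$E_i\bar g=\frac1d\sum_{r=1}^d(d+1-r)\,h^r=\frac1d\sum_{r=1}^d\Big(\frac{d+1}2-r\Big)h^r.$$
Cauchy–Schwarz gives $|E_i\bar g|^2\le\frac{d^2-1}{12d}\sum_r|h^r|^2$. Summing over $i$ and using (4) and (5),
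$$\epsilon^2\le|\bar g|^2\le\frac{d^2-1}{12d}\sum_{t=1}^d|B^\top\delta^t|^2\le\frac{d^2-1}{12d}\cdot2\gamma\epsilon^2.\qquad\square$$

Equality in the Cauchy–Schwarz step requires each block of the gradient to trace a parabola in time. The next construction arranges this. Its second part is used in Section 3.

**Lemma 2.8.** *Let $J\ge3$. There are families of symmetric valleys with $k=J+1$, indexed by $\eta>0$, that have*

*(a) $J$ blocks of size two and $\displaystyle\limsup_{\eta\to0}\gamma\le\frac{6J}{(J-1)(J+1)}$;*

*(b) $2J$ blocks of size one and $\displaystyle\limsup_{\eta\to0}\gamma\le\frac{6J}{(J-1)(J+4)}$.*

*Proof.* Set $\alpha=0$ in case (a) and $\alpha=1$ in case (b). We first construct a cycle, then affine spaces that produce it, and finally a symmetric valley.

Work in $W=\mathbf 1^\perp\subset\mathbb R^J$, with positions read modulo $J$. The vectors $a_t=e_t-\mathbf 1/J$ satisfy $\sum_ta_t=0$ and $\sum_ta_ta_t^\top=I_W$. Put
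$$y_r=r(J-r)+\alpha r,\qquad\bar y=\frac1J\sum_{r=0}^{J-1}y_r=\frac{(J-1)(J+1+3\alpha)}6 .$$
For $0\le r\le J-1$, let $\zeta^t\in W$ have entry $y_r-\bar y$ in position $t-r$, and let $b_t\in W$ have entry $J-1-2r$ in position $t-1-r$. Since $y_0=0$, $y_J=\alpha J$ and $y_{r+1}-y_r=J-1-2r+\alpha$,
$$a_t^\top\zeta^t=-\bar y,\qquad\zeta^t-\zeta^{t-1}=b_t-\alpha Ja_t. \tag{12}$$

In case (a), take $B_t=(a_t,\eta b_t)$. These columns are independent, because $b_t$ has $J\ge3$ distinct entries and $a_t$ has two. Let
$$\mathcal A_t=\{z\in W:\ a_t^\top z=-\bar y,\ \ b_t^\top z=b_t^\top\zeta^t\}.$$
By (12), projection onto $\mathcal A_t$ sends $\zeta^{t-1}$ to $\zeta^t$.

In case (b), take the single columns $\eta b_1,a_1,\dots,\eta b_J,a_J$, in this order. Assign to $\eta b_t$ and $a_t$ the hyperplanes
$$\{z\in W:\ b_t^\top z=b_t^\top(\zeta^{t-1}+b_t)\}\qquad\text{and}\qquad\{z\in W:\ a_t^\top z=-\bar y\}.$$
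By (12), the two projections send $\zeta^{t-1}$ to $\zeta^{t-1}+b_t$ and then to $\zeta^t$.

In both cases we have a cycle for affine spaces $\mathcal A_i$ that do not depend on $\eta$. Half the sum of its squared steps is
$$\frac J2\Big(\frac{J(J^2-1)}3+\alpha J(J-1)\Big)=J^2\bar y. \tag{13}$$
We can write $\mathcal A_i=\{z:B_i^\top z+\ell_i=0\}$, where $\ell\in\mathbb R^{2J}$ has entry $\bar y$ at each column $a_t$.

On $W$, let $S=(BB^\top)^{1/2}=(I+\eta^2\sum_tb_tb_t^\top)^{1/2}$, and define
$$f(x)=\ell^\top x+\tfrac12|S^{-1}Bx|^2.$$
This is a symmetric valley with $\sigma=1$. Its floor $\ker B$ has dimension $2J-(J-1)=J+1$ and contains the indicator vector of the columns $a_t$. Hence $\epsilon^2=|P\ell|^2\ge J\bar y^2$.

In the variable $S^{-1}Bx$, the micro-steps are the projections onto $S\mathcal A_i$. As $\eta\to0$ we have $S\to I$, so these affine maps converge to the projections onto $\mathcal A_i$. The limiting composition is a strict contraction, because the $a_t$ span $W$. The cycles therefore converge to the one constructed above. By (5) and (13), $\limsup\gamma\le J/\bar y$, as claimed. $\square$

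**Lemma 2.9.** *The progress factor of a valley with $k\ge2$ is a limit of progress factors of valleys with $k=2$ and the same partition.*

*Proof.* Choose a plane $V_2\subset V$ containing $v$ and $\xi$, with orthogonal projector $P_2$. Replace $H$ by $H+\mu(P-P_2)$, where $0<\mu\le\sigma$. The floor becomes $V_2$ and $\sigma$ is unchanged.

By Lemma 2.1, the new displacement is the solution $\xi'\in V_2$ of $P_2N_\mu\xi'=-\epsilon v$, where $N_\mu\to N$ as $\mu\to0$. The limiting system is nonsingular, since $w^\top Nw>0$ for $0\ne w\in V_2$, and it is solved by $\xi$. So $\xi'\to\xi$. $\square$

### 2.5 Contraction in the Case $k=1$

Bending one direction of a two-dimensional floor upward turns slow progress into slow contraction. This brings the examples back to the model of [4]. Let $R_1(d,\kappa)$ be the supremum in Theorem 2.2 restricted to $k=1$.

**Theorem 2.10.** *For each $d\ge3$, with block sizes unrestricted,*
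$$\lim_{\kappa\to\infty}\kappa\,\big(1-R_1(d,\kappa)\big)=\frac{6d}{d^2-1}.$$

*Proof.* Since $R_1\le R$, the lower limit is at least $6d/(d^2-1)$ by (1).

For the converse, take any valley with $k=2$, $\sigma=1$ and progress factor $\gamma$. Put $H_\mu=H+\mu vv^\top$, with block lower triangular part $N_\mu$. For small $\mu>0$, its nullspace is a line and its condition number is $1/\mu$. The number $1-\mu s$ is an eigenvalue of $I-N_\mu^{-1}H_\mu$ exactly when $\det(H_\mu-\mu sN_\mu)=0$.

Write this matrix in an orthonormal basis adapted to $V^\perp\oplus V$, where $V=\ker H$, and divide its last two rows by $\mu$. As $\mu\to0$, it tends to a block triangular matrix with diagonal blocks $H|_{V^\perp}$ and $vv^\top-sN_V$. Using (5), we get
$$\mu^{-2}\det(H_\mu-\mu sN_\mu)\ \longrightarrow\ \det(H|_{V^\perp})\,\det(N_V)\;s(s-\gamma).$$
The limit changes sign at $s=\gamma>0$, so there are real roots $s_\mu\to\gamma$. Thus $R_1(d,1/\mu)\ge1-\mu s_\mu$, and the upper limit is at most $\gamma$. By Theorem 2.6, $\gamma$ can be arbitrarily close to $6d/(d^2-1)$. $\square$

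For comparison, the three-coordinate example of [4] has $\rho=1-9/\kappa+O(\kappa^{-2})$. The worst case for three blocks and $k=1$ is $1-9/(4\kappa)+o(1/\kappa)$.

## 3 Symmetric Valleys and the Dimension of the Floor

We now assume $\kappa=1$ and seek bounds that do not involve $d$. By scaling, take $\sigma=\epsilon=1$. The matrix $B^\top$ is an isometry onto $V^\perp$, and we use it to regard $z$ as an element of $V^\perp$. Then $z=(I-P)x$, the gradient is $z+v$, and $Q_t$ is the orthogonal projector of $\mathbb R^n$ onto $(I-P)\operatorname{range}E_t$.

### 3.1 Progress

**Theorem 3.1.** *Every symmetric valley with a $k$-dimensional floor satisfies*
$$\gamma\ge\frac6{k+2},$$
*whatever the number and sizes of the blocks. For $k\ge4$, the infimum of $\gamma$ over such valleys is at most $6\big/\big(k+2-\frac4{k-1}\big)$, even for CD.*

*Proof.* The second statement is Lemma 2.8(b) with $J=k-1$.

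For the first, let $g^t=z^t+v$. Since $E_ig^i=0$,
$$1=v^\top g^d=\sum_{i=1}^d(E_iv)^\top(g^d-g^i)=\sum_{t=1}^d\Big(\sum_{i<t}E_iv\Big)^{\!\top}\delta^t. \tag{14}$$
We recenter the coefficients before applying Cauchy–Schwarz. With $p_i=|E_iv|^2$, define for $1\le i,t\le d$
$$\tau_i=\sum_{j<i}p_j+\frac{p_i}2,\qquad\omega_{ti}=\tau_i-\tau_t+\tfrac12\operatorname{sgn}(t-i),\qquad w^t=\sum_i\omega_{ti}E_iv,$$
where $\operatorname{sgn}0=0$. Comparing coefficients of $E_iv$ shows that
$$\sum_{i<t}E_iv=w^t-\tfrac12E_tv+\big(\tau_t+\tfrac12\big)v-\sum_i\tau_iE_iv .$$
The last two terms contribute nothing to (14), because $v^\top\delta^t=0$ and $\sum_t\delta^t=0$. Since $\delta^t=Q_t\delta^t$, Cauchy–Schwarz and (5) give
$$1\le2\gamma\sum_t\big|Q_t(w^t-\tfrac12E_tv)\big|^2. \tag{15}$$

Now $Q_tE_tv=(I-P)E_tv$. The cross terms in the sum therefore add up to
$$-\sum_{t,i}\omega_{ti}\;v^\top E_i(I-P)E_tv .$$
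This is zero, since $\omega_{ti}$ is antisymmetric in $(t,i)$ and the other factor is symmetric. Also $\sum_t|Q_tE_tv|^2\le\sum_tp_t=1$, and Lemma 3.2 below gives $\sum_t|Q_tw^t|^2\le(k-1)/12$. The sum in (15) is thus at most
$$\frac14+\frac{k-1}{12}=\frac{k+2}{12}.\qquad\square$$

**Lemma 3.2.** *Let $P'=P-vv^\top$, a projector of rank $k-1$. Then $|Q_tw^t|^2\le\operatorname{tr}(E_tP')/12$.*

*Proof.* Invertibility of $H_{tt}$ gives $p_t<1$. Tile the interval $[-\frac{1-p_t}2,\frac{1-p_t}2]$ by intervals of lengths $p_{t+1},\dots,p_d,p_1,\dots,p_{t-1}$, in that order. The midpoint of the interval belonging to $p_i$ is $\omega_{ti}$. Integrating $s$ and $s^2$ over the tiling, and using convexity for the latter, gives
$$v^\top w^t=\sum_ip_i\omega_{ti}=0,\qquad|w^t|^2=\sum_ip_i\omega_{ti}^2\le\frac{(1-p_t)^3}{12}. \tag{16}$$
Also $E_tw^t=0$, since $\omega_{tt}=0$.

Let $x$ be a unit vector supported in block $t$. Put $y=(I-P)x\ne0$ and $y'=P'x$. These vectors are orthogonal to each other, and their sum $x-(v^\top x)v$ is orthogonal to $w^t$. The distance from $y$ to the line spanned by $y+y'$ is $|y||y'|/|y+y'|$. Therefore
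$$\frac{(y^\top w^t)^2}{|y|^2}\le|w^t|^2\,\frac{|y'|^2}{|y+y'|^2}\le|w^t|^2\,\frac{\operatorname{tr}(E_tP')}{1-p_t}.$$
The maximum of the left side over $x$ is $|Q_tw^t|^2$, and (16) finishes the proof. $\square$

For $k=1$ the theorem gives $\gamma\ge2$, which is the limit of the sharp value $2d/(d-1)$ of [4].

### 3.2 Contraction

**Theorem 3.3.** *Let $\rho_k$ be the supremum of $\rho$ over symmetric valleys with a $k$-dimensional floor and any number of blocks. Then*
$$\cos^{k+2}\frac\pi{k+2}\ \le\ \rho_k\ \le\ 1-\frac{\pi^2}{2(\sqrt k+2)^2+4\pi^2}.$$
*In particular, $\rho_2\ge1/4$ and $\rho_k=1-\frac{\pi^2}{2k}+O(k^{-3/2})$.*

*Proof.* The lower bound is (9) with $d=k+2$. For the upper bound we assign durations to the micro-steps so that a pass takes time $k$, and then apply Wirtinger's inequality.

Assume $\rho>0$. Let $\lambda$ be an eigenvalue of $T$ with $|\lambda|=\rho$ and unit eigenvector $y^0$. Put $y^t=(I-Q_t)y^{t-1}$ and $h^t=y^t-y^{t-1}$. Then
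$$E_ty^t=0,\qquad h^t\perp y^t,\qquad y^{t+d}=\lambda y^t,\qquad\sum_{t=1}^d|h^t|^2=1-\rho^2 .$$

Let $\nu_t=\operatorname{tr}(E_tP)$, so that $\sum_{t=1}^d\nu_t=k$. Write $h^t=(I-P)x$ with $x$ supported in block $t$. Then $|h^t|^2=\langle x,E_th^t\rangle\le|x||E_th^t|$ and $|h^t|^2\ge(1-\nu_t)|x|^2$. Together these give $|E_th^t|^2\ge(1-\nu_t)|h^t|^2$, that is,
$$|(I-E_t)h^t|^2\le\nu_t|h^t|^2. \tag{17}$$

Put $s_0=0$ and $s_t=\nu_1+\dots+\nu_t$. On each nonempty interval $[s_{t-1},s_t)$ define
$$Y(s)=y^{t-1}+\frac{s-s_{t-1}}{\nu_t}(I-E_t)h^t .$$
Then $Y(s+k)=\lambda Y(s)$. On this interval $\langle Y(s),y^t\rangle=|y^t|^2$, so $|Y|\ge\rho$ on $[0,k)$. By (17), the piecewise derivative satisfies $\int_0^k|Y'|^2\le1-\rho^2$.

Now start each block at the time of its own update:
$$F(s)=\sum_{i=1}^dE_iY(s_i+s),\qquad0<s<k .$$
Block $i$ of $Y$ jumps only at its own micro-steps. This remains true when some $\nu_t$ vanish, since then $(I-E_t)h^t=0$ by (17). So $F$ is continuous and piecewise linear, with endpoint limits
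$$F(0)=0,\qquad F(k)=\sum_iE_iy^{i+d-1}=-\sum_iE_ih^{i+d}.$$
In $F$, the part of block $i$ of $Y$ that lies over $[0,s_i)$ reappears multiplied by $\lambda$. With norms in $L^2(0,k)$, it follows that
$$\|F\|^2\ge\rho^2\int_0^k|Y|^2\ge\rho^4k,\qquad\|F'\|^2\le1-\rho^2,\qquad|F(k)|^2\le1-\rho^2 .$$

The function $F_0(s)=F(s)-sF(k)/k$ vanishes at both ends, and $\|F_0'\|\le\|F'\|$. Wirtinger's inequality $\|F_0\|\le\frac k\pi\|F_0'\|$ therefore gives
$$\rho^2\sqrt k\le\|F\|\le\Big(\frac k\pi+\sqrt{\frac k3}\Big)\sqrt{1-\rho^2}.$$
Since $\pi/\sqrt3<2$, we get $\pi^2\rho^4\le(\sqrt k+2)^2(1-\rho^2)$. The upper bound follows from $\rho^4\ge1-4(1-\rho)$ and $1-\rho^2\le2(1-\rho)$. $\square$

## 4 Discussion and Implications

### 4.1 Main Conclusions

When $k=1$, the matrix $N_V$ of Lemma 2.1 is a scalar and the drift points straight downhill. When $k\ge2$, it can have a skew-symmetric part that depends on the order of the blocks, and the drift can run across the slope. The results above show how much of the one-dimensional theory survives.

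- For three blocks and symmetric walls, the bound $\rho\le1/8$ holds for floors of every dimension. For four blocks and $k=2$ it fails.
- Symmetry alone gives no uniform guarantee. Both the worst gap $1-\rho$ and the worst progress factor have order $1/k$.
- Without symmetry, one extra floor dimension lowers the worst progress by the factor $(d+1)/3$. Further dimensions cannot lower it more.
- For $k=1$ and general blocks, no contraction bound in terms of $d$ and $\kappa$ can improve on $R(d,\kappa)$ to first order in $1/\kappa$.

We have not found the exact value of $R_1(d,\kappa)$ for general finite $\kappa$, or of $\rho_k$ for fixed $k$. In particular, our results do not decide the conjecture of [4] for $d>3$, which concerns $k=1$ and $\kappa=1$. Both $\rho$ and $\gamma$ describe limiting behavior and are not bounds for an individual early pass.

### 4.2 Consequences for Algorithms

A gradient step with step size $1/\sigma$ has progress factor 1. By (6), a pass of BCD eventually does more than twice as well on every one-dimensional floor. By Theorem 3.1, it does at least as well in every symmetric valley with $k\le4$. By Theorem 2.6, it can do worse on a two-dimensional floor as soon as $d\ge7$, and worse by a factor of about $d/6$ for large $d$.

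In [4] it is proposed to follow a long extrapolation by a few passes of BCD that return the iterate to the floor. The asymptotic number of passes needed to reduce the distance to the limiting zig-zag by a factor $e$ is $1/\log(1/\rho)$. For large $\kappa$, its worst value is about $(d^2-1)\kappa/(6d)$, even when $k=1$. For symmetric walls and large $k$, its worst value is about $2k/\pi^2$. A fixed number of relaxation passes therefore cannot serve all valleys, even all symmetric ones. Whether the extremal valleys constructed here arise in tensor approximation remains open.
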